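# Morphological Block: Is One Enough for Universal Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological block is a layer of dilation and erosion neurons whose outputs are combined linearly. Mondal, Santra, Mukherjee and Chanda proved that two such blocks in sequence approximate every continuous function on a compact set. Their proof simulates sums of hinge functions and takes the approximation step from a theorem of Breiman. We give a proof of a few lines that quotes no approximation theorem. It rests on one identity: the indicator of an orthant, averaged along the main diagonal, is a scaled difference of two dilation neurons. Averaging a step function in this way therefore gives a morphological block. The second block turns out to be unnecessary, which answers a question left open by those authors.

## 1 Introduction

Dilation and erosion are the elementary operations of mathematical morphology. Used as neurons, they add learnable offsets to the inputs and return the largest or smallest result, cut off at a constant called the *limiter*. These neurons never multiply an input by a weight, so the classical approximation theorems for neural networks do not apply to them directly.

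Mondal *et al.* [1] arranged the neurons in *morphological blocks*. Their main result, Theorem 2 of [1], says that two blocks applied in sequence approximate any continuous function on any compact set. In their proof, the first block recovers the coordinates and forms affine functions. The second groups these into hinge functions and sums them. The density of such sums is then quoted from Breiman [2]. Here we approximate the target function directly, by subtracting neurons that differ only in their limiter.

This paper makes three contributions.

1. We prove the theorem of [1], with dilation neurons only, from one elementary identity and uniform continuity.
2. The same proof shows that a single block is already universal.
3. We show that two blocks remain universal when the limiters are removed, and that one block does not.

Section 2 reviews earlier proofs and the sources of our ideas. Section 3 contains the definitions and the entire proof. Section 4 treats neurons without limiters, and Section 5 concludes.

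## 2 Related works

Most universality proofs for networks of maxima reduce to an earlier approximation theorem. Breiman [2] established approximation by sums of hinge functions. Goodfellow *et al.* [3] treated maxout networks by approximating with a piecewise linear function and then invoking its representation as a difference of two convex ones. Zhang *et al.* [4] carried this argument over to a linear layer followed by a max-plus layer. Fotopoulos and Maragos [5] used it for deep morphological networks. As in [1], the network imitates another model, and the approximation itself is proved elsewhere.

Luo and Fan [6] gave the most direct earlier argument that we know; see also Enaieh and Fercoq [7]. They approximate a Lipschitz function by a maximum of sufficiently steep pyramids. Their architecture is different: a linear layer produces positive and negative multiples of the inputs, and a min-plus layer and a max-plus layer follow. To obtain the theorem of [1] this way, one must also pass from Lipschitz to continuous functions and rebuild the pyramids inside a block. The result still uses two nested nonlinear layers.

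Our ingredients come from other subjects. The diagonal average of the indicator of a cube is the linear *box spline*, also called the Courant hat function. It is classical that its shifts form a partition of unity and that it is a finite difference of truncated powers; see de Boor, Höllig and Riemenschneider [8]. Yarotsky [9], among others, used these hat functions for approximation by ReLU networks. Molchanov and Schmutz [10, Theorem 3.1] showed that the expectations $\mathbb E\max\{u_0,u_1\eta_1,\dots,u_d\eta_d\}$ determine the law of a nonnegative integrable random vector $\eta$. They vary the constant $u_0$ to recover the probabilities of orthants, which is a dual, multiplicative counterpart of identity (3) below.

What we add is the observation that the linear box spline is a single morphological block. As we recall, a preliminary version of [1] asserted that one block is universal. The final version, however, states this as unknown and studies it numerically, and we know of no later proof. None of the results cited in this section is assumed below.

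## 3 Morphological Neurons

We first recall the model of [1]. We then build one bump function from dilation neurons and obtain the theorem by summing its shifts.

### 3.1 Dilation and Erosion neurons

For an input $\mathbf x\in\mathbb R^d$ and a structuring element $\mathbf s\in\mathbb R^{d+1}$, the **dilation** and **erosion** neurons compute

$$
\begin{aligned}
\mathbf x\oplus\mathbf s&=\max\{x_1+s_1,\dots,x_d+s_d,\ s_{d+1}\},\\
\mathbf x\ominus\mathbf s&=\min\{x_1-s_1,\dots,x_d-s_d,\ -s_{d+1}\}.
\end{aligned}\tag{1}
$$

The entry $s_{d+1}$ is the **limiter**. It is part of the neuron, following the convention of [1, Section 3.1].

### 3.2 Morphological block

A **morphological block** is a map each of whose outputs is a finite linear combination of neurons (1). A family of networks *approximates* $f$ on $K$ if, for every $\varepsilon>0$, some member is within $\varepsilon$ of $f$ at all points of $K$.

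We write $\mathbf 1=(1,\dots,1)$. The bracket $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

### 3.3 Morphological block as an averaged cube

For a half-open cube $Q=\prod_{k=1}^d(a_k,a_k+h]$ of side $h>0$, define

$$
\varphi_Q(\mathbf x)=\frac1h\int_0^h[\mathbf x-t\mathbf 1\in Q]\,dt. \tag{2}
$$

This is the fraction of the segment from $\mathbf x$ to $\mathbf x-h\mathbf 1$ that lies in $Q$.

**Lemma 1.** *The function $\varphi_Q$ is a linear combination of $2^{d+1}$ dilation neurons.*

*Proof.* Multiplying out

$$
[\mathbf y\in Q]=\prod_{k=1}^d\big([y_k\le a_k+h]-[y_k\le a_k]\big)
$$

gives a signed sum of $2^d$ orthant indicators $[\mathbf y\le\mathbf p]$, where the inequality is coordinatewise. So it suffices to integrate one of these. Put $m=\max_k(x_k-p_k)$. Then $\mathbf x-t\mathbf 1\le\mathbf p$ holds exactly when $t\ge m$, and hence

$$
\int_0^h[\mathbf x-t\mathbf 1\le\mathbf p]\,dt=\int_0^h[t\ge m]\,dt=\max\{m,h\}-\max\{m,0\}. \tag{3}
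$$

The last two terms are the dilation neurons $\mathbf x\oplus(-\mathbf p,h)$ and $\mathbf x\oplus(-\mathbf p,0)$. ∎

As a toy example, take $d=1$ and $Q=(0,1]$. The lemma gives

$$
\varphi_Q(x)=\max\{x-1,1\}-\max\{x-1,0\}-\max\{x,1\}+\max\{x,0\},
$$

which is the tent of height $1$ over $[0,2]$.

### 3.4 One Morphological Block: A universal approximator

**Theorem 1 (Universal approximation).** *Let $K\subset\mathbb R^d$ be nonempty and compact, let $f:K\to\mathbb R$ be continuous, and let $\varepsilon>0$. There is a morphological block $\mathcal M$, with dilation neurons only, such that $|\mathcal M-f|\le\varepsilon$ on $K$. The same holds for two such blocks applied in sequence.*

*Proof.* By uniform continuity, choose $h>0$ such that $|f(\mathbf x)-f(\mathbf x')|\le\varepsilon$ whenever $\mathbf x,\mathbf x'\in K$ and $\|\mathbf x-\mathbf x'\|_\infty\le2h$.

Partition $\mathbb R^d$ into a grid of half-open cubes $Q$ of side $h$. By (2), the functions $\varphi_Q$ are nonnegative and sum to $1$, and $\varphi_Q$ vanishes outside the doubled cube $\prod_k(a_k,a_k+2h]$. Since $K$ is bounded, only finitely many $\varphi_Q$ are nonzero somewhere on $K$. For each of these, pick $\mathbf x_Q\in K$ with $\varphi_Q(\mathbf x_Q)>0$. Summing over these cubes, set

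$$
\mathcal M=\sum_Q f(\mathbf x_Q)\,\varphi_Q .
$$

By Lemma 1, this is a block of dilation neurons. If $\mathbf x\in K$ and $\varphi_Q(\mathbf x)>0$, then $\mathbf x$ and $\mathbf x_Q$ lie in the same cube of side $2h$. Therefore, for every $\mathbf x\in K$,

$$
|\mathcal M(\mathbf x)-f(\mathbf x)|\le\sum_Q\varphi_Q(\mathbf x)\,|f(\mathbf x_Q)-f(\mathbf x)|\le\varepsilon .
$$

For two blocks, follow $\mathcal M$ by the one-neuron block $y\mapsto\max\{y,\ \min_K f-\varepsilon\}$, which leaves its values on $K$ unchanged. ∎

The last assertion of Theorem 1 is Theorem 2 of [1], so its proof is complete.

## 4 Role of the Limiter

Our proof uses the limiter. The construction in [1] does not, although it adds constant terms in a linear combination layer. The next proposition shows that nothing is lost by our choice, since two blocks need neither device.

**Proposition 1.** *Suppose the limiters are deleted from (1).*

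*(i) Two blocks of dilation neurons, with no constant terms in their linear combinations, still approximate every continuous function on every compact set.*

*(ii) Every single block has uniform error at least $5/2$ for the function $\max\{x_1+x_2,0\}$ on $[-5,5]^2$.*

The short proof is in the supplementary material. The function and the square in (ii) are those of the numerical study in [1], where the error of one block could be reduced only when limiters were present. Theorem 1 and Proposition 1(ii) prove this contrast for the uniform error.

## 5 Conclusion

Universal approximation by morphological blocks follows from averaging a step function along the diagonal. The proof of Theorem 1 needs no hinge functions, no simulation of linear layers and no prior density theorem. It also lowers the number of blocks from two to one. Like the theorem of [1], it concerns expressive power only. Our construction spends $2^{d+1}$ neurons on each cube, and we have not addressed which functions admit small blocks or how to train them.

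## References

[1] R. Mondal, S. Santra, S. S. Mukherjee and B. Chanda. Morphological Network: How Far Can We Go with Morphological Neurons? arXiv:1901.00109.

[2] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory* 39(3):999–1013, 1993.

[3] I. J. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville and Y. Bengio. Maxout networks. arXiv:1302.4389, 2013.

[4] Y. Zhang, S. Blusseau, S. Velasco-Forero, I. Bloch and J. Angulo. Max-plus operators applied to filter selection and model pruning in neural networks. arXiv:1903.08072, 2019.

[5] K. Fotopoulos and P. Maragos. Training deep morphological neural networks as universal approximators. arXiv:2505.09710, 2025.

[6] Y. Luo and S. Fan. Min-Max-Plus neural networks. arXiv:2102.06358, 2021.

[7] I. Enaieh and O. Fercoq. Exploiting subgradient sparsity in max-plus neural networks. arXiv:2603.04133, 2026.

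[8] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[9] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *Conference on Learning Theory*, 2018.

[10] I. Molchanov and M. Schmutz. Geometric extension of put-call symmetry in the multiasset setting. arXiv:0806.4506, 2008.

## Supplementary material: Proof of Proposition 1

(i) We recover the coordinates as in [1]. Choose $C$ with $\|\mathbf x\|_\infty\le C$ on $K$. Consider the limiter-free dilation whose structuring element has $0$ in position $k$ and $-2C$ elsewhere. It returns $x_k$ on $K$, because $x_j-2C\le-C\le x_k$. So the first block can output $(x_1,\dots,x_d,0)$, using zero weights for the last output.

The limiter-free dilation of this vector by $\mathbf s\in\mathbb R^{d+1}$ is exactly $\mathbf x\oplus\mathbf s$ as defined in (1). Hence the second block can compute the function $\mathcal M$ of Theorem 1.

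(ii) Every limiter-free dilation or erosion neuron $N$ satisfies $N(t\mathbf 1)=N(\mathbf 0)+t$. Every block $\mathcal M$ of such neurons therefore satisfies

$$
\mathcal M(-5,-5)-2\mathcal M(0,0)+\mathcal M(5,5)=0 .
$$

For $f=\max\{x_1+x_2,0\}$, the same combination of values equals $10$. Subtracting gives $10\le4\max_{[-5,5]^2}|f-\mathcal M|$. ∎
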